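# The Number of Lags in Canonical Correlation for Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

The canonical correlations $\rho_1\ge\rho_2\ge\cdots$ between the past and future of a zero-mean, stationary, ergodic Gaussian series can be estimated from one record by applying Hotelling's method to $n$ overlapping pairs of blocks of length $m$. We determine how fast $m$ may tend to infinity. Given $1>r_1\ge r_2\ge\cdots\ge0$, the estimators are consistent for every such series with $\rho_k\le r_k+O(1/\log\log k)$ if and only if
$$\frac mn\max_{3\le k\le n}(\log k)^{\pi/(2\arccos r_k)}\to0 .$$
They are consistent for all ergodic Gaussian series if and only if $n/m$ grows faster than every power of $\log n$. For an individual strongly mixing Gaussian series we give a necessary and sufficient condition in terms of its spectral measure. In the Hilbert-Schmidt case this condition is $m\log n/n\to0$.

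*MSC:* primary 62H20; secondary 62M15, 47B35

*Keywords:* Hankel operator; Helson-Szegő theorem; Past and future; Time series

## 1. Introduction

The canonical correlations between the past and future of a time series measure its predictability (Jewell and Bloomfield [9], Jewell, Bloomfield and Bartmann [10]), and their sample versions are used to identify models (Akaike [2], Tsay and Tiao [16]). Eubank and Hsing [4] treat them as a case of a general theory, in which canonical correlations are the singular values of an operator $T$ and are limits of $m$-dimensional problems. For independent copies of two processes, they prove consistency when $m$ grows slowly enough, and leave the rate unspecified. In this paper we find the rate when the data are a single record of a time series. It turns out to be governed by the canonical correlations themselves.

Throughout, $\{Z(t):t\in\mathbb Z\}$ is a real, zero-mean, stationary, ergodic Gaussian process with positive variance. Its future and past are the closed linear spans of $\{Z(t):t\ge1\}$ and $\{Z(t):t\le0\}$. Up to isometries, $T$ is the orthogonal projection of the past into the future. Let
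$$\rho_k=s_k(T)=\inf\{\|T-F\|:\operatorname{rank}F<k\},\qquad \rho_\infty=\lim_k\rho_k .$$
The estimators $\hat\rho_k$ are the ordinary sample canonical correlations, computed without centering, of the $n$ pairs of vectors
$$(Z(t+1),\dots,Z(t+m)),\quad (Z(t),\dots,Z(t-m+1)),\qquad t=1,\dots,n. \tag{1}$$
We always assume that $m=m_n\le n$ and $m\to\infty$. The estimators are called *consistent* if $\hat\rho_k\to\rho_k$ in probability for every fixed $k$.

Put
$$\gamma(r)=\frac{\pi}{2\arccos r},\qquad 0\le r<1. \tag{2}$$
Our main result, Theorem 4, concerns the class of processes with $\rho_k\le r_k+O(1/\log\log k)$, where $1>r_1\ge r_2\ge\cdots\ge0$. It states that consistency holds throughout this class exactly when
$$\frac mn\max_{3\le k\le n}(\log k)^{\gamma(r_k)}\to0 . \tag{3}$$
If the pairs (1) were independent, $m/n\to0$ would suffice. For one record there is a logarithmic loss, whose power grows as the angles $\arccos\rho_k$ between past and future close.

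The closest earlier results concern sample covariance matrices. For independent sub-Gaussian observations, Djehiche, Mazhar and Rojas [3] bound the error of the lag covariance matrix by a multiple of $(m\log m/n)^{1/2}$ when that quantity is small. The sufficiency of $m\log n/n\to0$ for white noise follows from their work. Xiao and Wu [18] obtain the same order for banded autocovariance matrices under short-range dependence, with $m=O(n^\beta)$ and $\beta<1$. They also relate such norms to the maximum of the periodogram, which is the mechanism behind our lower bounds. Onatski and Kargin [12] study the degeneration of the lag matrix of white noise when $m$ is proportional to $n$. Tieplova and Loubaton [15] treat canonical correlations of past and future for a series of growing dimension, with the number of lags fixed.

The bounds in [3] and [18] are for absolute errors and bounded spectral densities. Canonical correlations require relative errors, and here the spectral density may vanish, be unbounded, or fail to exist. To our knowledge, neither condition (3) nor the exact criterion of Theorem 3 has appeared before.

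Section 2 collects the known results that we use. Section 3 states the theorems and Section 4 gives examples. The proofs are in the Appendix.

## 2. Stationary processes and Hankel operators

Let $\mu$ be the spectral measure of $Z$ on the circle $\mathbb R/2\pi\mathbb Z$, where $|x|$ denotes distance from $0$. It is symmetric, and ergodicity means that it has no atoms. Let $p$ be the density of its absolutely continuous part. We use complex scalars, which does not change canonical correlations, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. The map $e^{\mathrm isx}\mapsto Z(s)$ extends to an isometry $U$ on $L^2(\mu)$, through which we regard the past and future as subspaces of $L^2(\mu)$.

We need four facts. For background on the first three see Peller [13].

(i) *The Szegő-Kolmogorov-Krein theorem.* The past and future both contain $L^2(\mu_{\rm sing})$, where $\mu_{\rm sing}$ is the singular part of $\mu$. If $\log p$ is not integrable, both equal $L^2(\mu)$. Since $\mu$ has no atoms, $\rho_\infty<1$ therefore forces $d\mu=p\,dx$ with $\log p$ integrable.

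(ii) In that case $p=|h|^2$ for an outer function $h$ in the Hardy space $H^2$. Let $H_\phi:H^2\to(H^2)^\perp$ be the Hankel operator with symbol $\phi$. Multiplication by $e^{-\mathrm ix}\bar h$ maps the past onto $(H^2)^\perp$ and the future onto $(\bar h/h)H^2$, so
$$\rho_k=s_k(H_{\bar h/h}). \tag{4}$$

(iii) *The theorem of Adamjan, Arov and Krein* [1]. For $\phi\in L^\infty$,
$$s_k(H_\phi)=\min\|\phi-\bar Bg\|_\infty, \tag{5}$$
where $g$ ranges over $H^\infty$ and $B$ over Blaschke products of degree less than $k$.

(iv) For real $N\ge1$, let $\mu_N(x)$ be the mass of the arc of length $2\pi/N$ centered at $x$. The measure is *doubling* if $\mu_N\le C\mu_{2N}$ for all $N$. In that case
$$\mu_m(x)\le C(1+m|x-y|)^D\mu_m(y), \tag{6}$$
with $C$ and $D$ determined by the doubling constant. Let $\mathcal P_m$ be the space of trigonometric polynomials of degree at most $m$. Mastroianni and Totik [11] prove that an absolutely continuous doubling measure satisfies
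$$\int|a(x)|^2\,m\mu_m(x)\,dx\le C\|a\|^2,\qquad a\in\mathcal P_m . \tag{7}$$

Here and below, $c$ and $C$ are positive constants that may depend on $Z$, but not on $m$, $n$ or the frequency. We write $a\asymp b$ for $cb\le a\le Cb$.

## 3. Sample canonical correlations

Section 3.1 reduces consistency to a statement about variances. Section 3.2 gives a criterion in terms of $\mu$, and Section 3.3 converts it into one in terms of the $\rho_k$.

### 3.1. Basic formulation

For $f\in L^2(\mu)$ let $Z_f(t)=U(fe^{\mathrm itx})$. If $a=\sum a_se^{\mathrm isx}$ is a polynomial, then $Z_a(t)=\sum a_sZ(t+s)$. For sequences put $\langle u,w\rangle_n=n^{-1}\sum_{t=1}^nu(t)\overline{w(t)}$, with norm $\|\cdot\|_n$. Define
$$\Delta=\sup_{0\ne a\in\mathcal P_m}\left|\frac{\|Z_a\|_n^2}{\|a\|^2}-1\right| . \tag{8}$$

Let $P_X$ and $P_Y$ be the projections onto the spans of $\{e^{\mathrm isx}:1\le s\le m\}$ and $\{e^{\mathrm isx}:-m<s\le0\}$. The compressions $T_m=P_XTP_Y$ converge strongly to $T$, so their singular values $\rho_{km}$ increase to $\rho_k$.

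On $\mathcal P_m$ write $\langle Z_a,Z_b\rangle_n=\langle(I+E)a,b\rangle$, so that $\|E\|=\Delta$. If $\Delta\le1/2$, the $\hat\rho_k$ are the singular values of
$$\hat T=(I+P_XEP_X)^{-1/2}P_X(I+E)P_Y(I+P_YEP_Y)^{-1/2}.$$
Hence, in that case,
$$\sup_k|\hat\rho_k-\rho_{km}|\le\|\hat T-T_m\|\le C\Delta . \tag{9}$$
Note also that, for fixed $n$, each $\hat\rho_k$ is nondecreasing in $m$.

### 3.2. A spectral criterion

Suppose that $\rho_\infty<1$. Then $\mu$ is doubling, by Proposition A3. At the Fourier frequencies $x_j=2\pi j/n$ define
$$R_j=\frac{\mu_m(x_j)}{\mu_n(x_j)},\qquad S_n(A)=\sum_{j=1}^ne^{-AR_j},\quad A>0. \tag{10}$$

These quantities have a simple interpretation. The power realized at $x_j$ behaves like $\mu_n(x_j)$ times an exponential variable, while $m$ lags resolve only a band of mean power $\mu_m(x_j)$. Thus $S_n(A)$ is roughly the expected number of frequencies that carry more than $A$ times the mean power of their band. Such a frequency resembles a sinusoid, and a sinusoid is perfectly predictable. The next two lemmas make this precise.

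**Lemma 1.** *Assume that $\rho_\infty<1$. For $m\ge4$ and $Cm/n\le\varepsilon\le1$,*
$$\mathbb P(\Delta>\varepsilon)\le C\,S_n(c\varepsilon^2).$$

**Lemma 2.** *Assume that $\rho_\infty<1$ and fix $A>0$. Along any sequence of sample sizes for which $m/n\to0$ and $S_n(A)\to\infty$, we have for every $k$*
$$\hat\rho_k\ge\frac{A-C_0\rho_\infty}{A+C_0}-o_P(1),$$
*where $C_0$ depends only on the doubling constant of $\mu$.*

The lemmas lead to the condition
$$S_n(A)\to0\quad\text{for every }A>0. \tag{11}$$

**Theorem 3.** *Assume that $\rho_\infty<1$.*

*(a) If (11) holds, the estimators are consistent.*

*(b) If $m\log n/n\to\infty$ along a sequence of sample sizes, then along it $\hat\rho_k\to1$ in probability for every $k$.*

*(c) If $T$ is compact, the estimators are consistent if and only if (11) holds.*

For our processes, compactness of $T$ is equivalent to strong mixing (Jewell and Bloomfield [9]). In that case $\|T_m-T\|\to0$, so (11) gives $\|\hat T-T\|\to0$ in probability. The singular vectors of a simple nonzero $\rho_k$, which represent its canonical variables, are then also estimated consistently up to sign.

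### 3.3. Conditions on the canonical correlations

**Theorem 4.** *Let $1>r_1\ge r_2\ge\cdots\ge0$. The estimators are consistent for every process satisfying*
$$\rho_k\le r_k+O(1/\log\log k),\qquad k\to\infty, \tag{12}$$
*if and only if (3) holds. If (3) fails, then $\hat\rho_1$ is inconsistent for some process satisfying (12).*

The constant implied in (12) may depend on the process. When $r_k\equiv0$, the condition is necessary for each member of the class separately.

**Corollary 5.** *Suppose that $\rho_k=O(1/\log\log k)$, as is the case when $T$ is Hilbert-Schmidt. Then the estimators are consistent if and only if $m\log n/n\to0$.*

The decay rate here cannot be relaxed. Since $\gamma(r)\ge1+2r/\pi$, condition (3) is strictly stronger than $m\log n/n\to0$ whenever $r_k\log\log k$ is unbounded.

If less is known about the process, the relevant quantity is
$$\ell=\liminf_{n\to\infty}\frac{\log(n/m)}{\log\log n}.$$

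**Corollary 6.** *(a) Let $0\le r<1$. The estimators are consistent for every process with $\rho_\infty\le r$ if and only if $\ell>\gamma(r)$.*

*(b) They are consistent for every ergodic Gaussian process if and only if $\ell=\infty$.*

*When these conditions hold, the convergence is almost sure.*

Thus $m=\lfloor n/(\log n)^\beta\rfloor$ serves all strongly mixing Gaussian series exactly when $\beta>1$, and no $\beta$ serves all ergodic ones. The choice $m=\lfloor n\exp\{-(\log\log n)^2\}\rfloor$ does serve them all.

**Remark 3.1.** The necessity statements concern Hotelling's estimators based on (1), not regularized ones. For an individual process with $0<\rho_\infty<1$, we do not claim that (11) is necessary.

## 4. Examples

### 4.1. ARMA series

If $p$ is rational, with zeros on the circle allowed, then $T$ has finite rank and Corollary 5 applies. Consistency holds exactly when $m=o(n/\log n)$. With $m=\lfloor n/\sqrt{\log n}\rfloor$, Theorem 3(b) shows that even white noise has an unbounded number of sample canonical correlations near one, although $m/n\to0$.

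### 4.2. Long memory

Let $p(x)\asymp\prod_i|x-\xi_i|^{-\alpha_i}$, with finitely many distinct $\xi_i$ and $|\alpha_i|<1$. This covers stationary invertible fractional ARIMA and Gegenbauer models. The theorem of Helson and Szegő [8] gives $\rho_1<1$.

Put $d=n/m$. We have $R_j\ge cd$, except for the $O(d)$ frequencies within $2\pi/m$ of some $\xi_i$. For those, Proposition A3 gives $R_j\ge cd^\kappa$ with $\kappa>0$. Hence
$$S_n(A)\le ne^{-cAd}+Cd\,e^{-cAd^\kappa},$$
and $m\log n/n\to0$ again suffices.

A few spectral peaks are therefore harmless. The processes that make (3) necessary have about $k^{1/4}$ narrow peaks, with steepness determined by $r_k$, for infinitely many $k$. They are constructed in the proof of Theorem 4.

## Appendix

We write $d=n/m$ and let $I_j$ be the arc of length $2\pi/n$ centered at $x_j$. The half-open arcs $J_1,\dots,J_m$, of length $2\pi/m$ and with centers $w_i$, partition the circle, and $J_i^*$ is the union of $J_i$ and its two neighbors. The conjugate function of $v$, extended harmonically to the disc, is denoted by $\tilde v$.

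The first two propositions are quantitative forms of classical arguments. In particular, the proof of Proposition A2 is that of Helson and Sarason [7], with (5) as its starting point.

**Proposition A1.** *Let $v$ be real with $\|v\|_\infty\le\theta\le\theta_0<\pi/2$. Put $G=\exp(\tilde v-\mathrm iv)$, $d\nu=e^{\tilde v}dx$ and $z_N=(1-1/N)e^{\mathrm ix}$. Then $G^{\pm1}\in H^1$ and, for real $1\le m\le n$,*
$$\frac{\nu_m(x)}{\nu_n(x)}\asymp d\,e^{\tilde v(z_m)-\tilde v(z_n)},\qquad c\,d^{1-2\theta/\pi}\le\frac{\nu_m(x)}{\nu_n(x)}\le Cd^2 . \tag{13}$$
*The constants depend only on $\theta_0$.*

**Proof.** The functions $G^{\pm1}$ are analytic in the disc, and $|G^{\pm1}|\le\operatorname{Re}G^{\pm1}/\cos\theta_0$. Hence they belong to $H^1$. The Poisson kernel at $z_N$ is at least $cN$ on the arc of length $2\pi/N$ centered at $x$. The average of $|G|^{\pm1}$ over that arc is therefore at most $C|G(z_N)|^{\pm1}$. The product of the two averages is at least one, so $N\nu_N(x)\asymp|G(z_N)|$. This is the first relation.

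The second is trivial if $\theta=0$. Otherwise $G^{\pi/(2\theta)}$ has nonnegative real part, and the Schwarz lemma gives
$$|G'(z)/G(z)|\le\frac{2\theta}{\pi}\cdot\frac{2}{1-|z|^2}.$$
Integration along the radius yields $|\tilde v(z_n)-\tilde v(z_m)|\le(2\theta/\pi)\log(2d)$. ∎

**Proposition A2.** *If $\rho_k<1$, then $d\mu=|Q|^2e^{u+\tilde v}dx$, where*
$$\|v\|_\infty\le\arcsin\rho_k,\qquad \tfrac12\le e^u\le(1-\rho_k)^{-1},$$
*and $Q$ is a quotient of two polynomials of degree less than $k$, with no poles in the closed disc.*

**Proof.** By (4) and (5), $|\bar h/h-\bar Bg|\le\rho_k$ for some $g\in H^\infty$ and some Blaschke product $B$ of degree $b<k$. With $F=gh^2\in H^1$, this reads $|p-\bar BF|\le\rho_kp$. Hence $(1-\rho_k)p\le|F|\le2p$, and $\bar BF=|F|e^{-\mathrm iv}$ with $|v|\le\arcsin\rho_k$.

Let $G$ be as in Proposition A1. Then $F/G\in H^{1/2}$, so $F/G=\Theta Q^2$ with $\Theta$ inner and $Q\in H^1$ outer. Since $\bar BF/G\ge0$ on the circle, we have $\bar B\Theta Q^2=|Q|^2$, that is, $B\bar Q=\Theta Q$.

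On the circle, $B$ is a constant multiple of $z^b\bar P/P$, where $P$ is a polynomial of degree at most $b$ with no zeros in the closed disc. Thus $PQ$ and $z^b\overline{PQ}$ both lie in $H^1$, and $PQ$ is a polynomial of degree at most $b$. Finally, $|F|=|Q|^2e^{\tilde v}$, and we take $e^u=p/|F|$. ∎

**Proposition A3.** *Let $\rho_{k_0}<1$ and $\kappa=1/\gamma(\rho_{k_0})$. Then $\mu$ is doubling, and*
$$\min_jR_j\ge cd^\kappa,\qquad S_n(A)\ge me^{-CAd}. \tag{14}$$

**Proof.** Apply Proposition A2 with $k=k_0$, and let $d\nu=e^{\tilde v}dx$. By (13), $\nu$ is doubling. Also $|Q(e^{\mathrm ix})|\asymp\prod|x-\xi_i|$, where the $\xi_i$ are the zeros of $Q$ on the circle, repeated by multiplicity.

Every arc $I$ contains a subarc of length $c|I|$ at distance at least $c|I|$ from all the $\xi_i$. On that subarc $|Q|\ge c\sup_{2I}|Q|$, where $2I$ is the concentric arc of twice the length. Consequently
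$$c\sup_{2I}|Q|^2\,\nu(I)\le\mu(I)\le C\sup_I|Q|^2\,\nu(I).$$
It follows that $\mu$ is doubling and that $R_j\ge c\,\nu_m(x_j)/\nu_n(x_j)$. Since $1-(2/\pi)\arcsin r=1/\gamma(r)$, (13) gives the first bound.

For each $i$, at most $2d$ of the arcs $I_j$ have centers in $J_i$, and their union is an arc of length at least $\pi/m$ inside $J_i^*$. By doubling, the heaviest of them has $R_j\le Cd$. This gives the second bound. ∎

For real weights with $|\chi(t)|\le C(1+|t|/n)^{-2}$, define
$$\Phi(f,g)=\frac1n\sum_{t\in\mathbb Z}\chi(t)Z_f(t)\overline{Z_g(t)},\qquad \Phi^0=\Phi-\mathbb E\Phi,\qquad \lambda(f)=\max_j\int_{I_j}|f|^2d\mu .$$

**Proposition A4.** *For $f\in L^2(\mu)$, $s\ge1$ and any nonrandom sequence $e$,*
$$(\mathbb E|\Phi^0(f,f)|^s)^{1/s}\le C\{\sqrt{s\lambda(f)}\,\|f\|+s\lambda(f)\},\qquad \mathbb E|\langle Z_f,e\rangle_n|^2\le C\lambda(f)\|e\|_n^2 .$$

**Proof.** Splitting $\chi$ into positive and negative parts, we may assume $\chi\ge0$. Then $\Phi(f,f)$ is the squared norm of the Gaussian vector $V=(\sqrt{\chi(t)/n}\,Z_f(t))_t$ in $\ell^2$.

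Given $\sum|c_t|^2\le1$, put $F(x)=\sum c_t\sqrt{\chi(t)}e^{\mathrm itx}$. As in Gallagher [5], we use $\sup_{I_j}|F|^2\le C\int_{I_j}(n|F|^2+n^{-1}|F'|^2)\,dx$. Together with Parseval's identity, this gives
$$\mathbb E\Big|\sum c_tV_t\Big|^2=\frac1n\int|Ff|^2d\mu\le C\lambda(f)\sum|c_t|^2\chi(t)\Big(1+\frac{t^2}{n^2}\Big)\le C\lambda(f).$$
The choice $\chi=1_{[1,n]}$ proves the second assertion.

For the first, write $\Phi(f,f)=\sum\sigma_ig_i^2$ with independent standard normal $g_i$. We have $\max\sigma_i\le C\lambda(f)$ and $\sum\sigma_i\le C\|f\|^2$. The assertion is now the moment form of Bernstein's inequality (Vershynin [17], Section 2.8). ∎

**Proof of Lemma 1.** *Step 1: localization in frequency.* Selberg's construction (see Vaaler [14]) provides continuous integrable functions $\chi_-\le1_{[1/2,\,n+1/2]}\le\chi_+$ on $\mathbb R$ such that $\int\chi_\pm(t)e^{\mathrm itx}dt=0$ for $|x|\ge2\pi/m$ and
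$$\chi_+(t)-\chi_-(t)\le C(1+|t|/m)^{-2}+C(1+|t-n|/m)^{-2}.$$
Both are admissible in Proposition A4. The corresponding forms satisfy
$$\Phi_-(a,a)\le\|Z_a\|_n^2\le\Phi_+(a,a),\qquad \mathbb E\Phi_\pm(a,a)=(1+O(m/n))\|a\|^2 .$$
It therefore suffices to bound $\Phi^0(a,a)$, with $\chi$ equal to either function.

If $f$ and $g$ are supported on sets at distance at least $2\pi/m$, then $\Phi(f,g)=0$ almost surely. To see this, note that the bounded sesquilinear map $(f,g)\mapsto Uf\,\overline{Ug}$ extends to a bounded linear map from the trace class on $L^2(\mu)$ into $L^1(\mathbb P)$. Under this map, $\Phi(f,g)$ is the image of the operator with kernel
$$n^{-1}f(x)\overline{g(y)}\sum_t\chi(t)e^{\mathrm it(x-y)},$$
and this kernel vanishes by Poisson summation. Hence
$$\Phi^0(a,a)=\sum_{i=1}^m\Phi^0(a1_{J_i},a1_{J_i^*}). \tag{15}$$

*Step 2: a bound that is uniform in $a$.* Regard $a\in\mathcal P_m$ as an entire function, and let $\alpha_i$ be its maximum modulus on the complex disc $|w-w_i|\le6\pi/m$. We claim that
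$$\sum_i\alpha_i^2\mu(J_i)\le C\|a\|^2 . \tag{16}$$

Let $\varphi$ be smooth, compactly supported and equal to one on $[-1,1]$. Then $a(w)=\int a(x)K(w-x)\,dx$, where $K(w)=(2\pi)^{-1}\sum\varphi(s/m)e^{\mathrm isw}$. Repeated summation by parts gives $|K(w)|\le Cm(1+m|\operatorname{Re}w|)^{-D-2}$ for $|\operatorname{Im}w|\le6\pi/m$. By the Cauchy-Schwarz inequality,
$$\alpha_i^2\le Cm\int|a(x)|^2(1+m|x-w_i|)^{-D-2}dx .$$
Multiply by $\mu(J_i)$ and sum. By (6) the result is at most $C\int|a|^2m\mu_m\,dx$, and (7) gives (16).

On $J_i^*$ put $u_i(x)=m(x-w_i)/(3\pi)$, so that $|u_i|\le1$. Cauchy's estimates give $a=\sum_{r\ge0}c_{ir}u_i^r$ there, with $|c_{ir}|\le2^{-r}\alpha_i$. Define
$$W_i=\frac1{\mu(J_i)}\sum_{r,r'\ge0}2^{-r-r'}\big|\Phi^0(u_i^r1_{J_i},u_i^{r'}1_{J_i^*})\big| .$$
These variables do not depend on $a$. By (15) and (16),
$$|\Phi^0(a,a)|\le C\|a\|^2\max_iW_i .$$
This holds almost surely for each $a$, and hence, by continuity, for all $a\in\mathcal P_m$ at once.

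*Step 3: the tail bound.* Let $I_{j(i)}$ be the heaviest of the arcs $I_j$ that meet $J_i^*$. If $|f|\le2\cdot1_{J_i^*}$, doubling gives $\|f\|^2\le C\mu(J_i)$ and $\lambda(f)\le C\mu(J_i)/R_{j(i)}$. Polarization, Proposition A4 and Minkowski's inequality yield
$$(\mathbb EW_i^s)^{1/s}\le C\{(s/R_{j(i)})^{1/2}+s/R_{j(i)}\},\qquad s\ge1 .$$
Given $c'>0$, take $s=c\varepsilon^2R_{j(i)}$ with $c$ small. Markov's inequality gives $\mathbb P(W_i>c'\varepsilon)\le e^{1-s}$, a bound that is trivial if $s<1$. Each $j$ equals $j(i)$ for a bounded number of $i$, so summing over $i$ finishes the proof. ∎

**Proof of Lemma 2.** Fix $k$ and $l$, and put $q=k+l-1$. It suffices to prove the bound with $\rho_l$ in place of $\rho_\infty$, with $C_0$ independent of $l$. Note that $d\to\infty$, so $\min_j R_j\to\infty$ by (14).

*Step 1: conditioning on $q$ large ordinates.* We use the familiar device of size biasing. For $1\le j<n/2$, the variables $\zeta_j=U(1_{I_j})/\mu(I_j)^{1/2}$ are independent standard complex normals, because the arcs $\pm I_j$ do not overlap. Let
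$$F_j=\{AR_j\le|\zeta_j|^2\le AR_j+1\}.$$
By the symmetry of $\mu$,
$$\Lambda:=\sum_{1\le j<n/2}\mathbb P(F_j)\ge\tfrac12(1-e^{-1})(S_n(A)-2)\to\infty .$$
Let $\mathcal N$ count the ordered $q$-tuples of distinct indices whose events all occur. Chebyshev's inequality for $\sum1_{F_j}$ shows that $\mathcal N/\Lambda^q\to1$ in probability.

Call a tuple *separated* if the $2q$ points $\pm x_{j_i}$ are at mutual distances at least $d/m$. By (14), the sum of $\mathbb P(F_j)$ over the frequencies within $d/m$ of any given point is at most $Cd^2e^{-cAd^\kappa}=o(1)$. The tuples that are not separated therefore contribute $o(\Lambda^q)$ to $\mathbb E\mathcal N$. For any event $\mathcal E$,
$$\mathbb P(\mathcal E)\le\mathbb P(\mathcal N<\Lambda^q/2)+2\Lambda^{-q}\,\mathbb E[\mathcal N1_{\mathcal E}]\le o(1)+2\max\mathbb P(\mathcal E\mid F_{j_1}\cap\dots\cap F_{j_q}),$$
where the maximum is over separated tuples. It thus suffices to prove the bound conditionally, along an arbitrary sequence of separated tuples.

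Write $y_i=x_{j_i}$, $M_i=\mu_m(y_i)$ and
$$e_i(t)=\mu(I_{j_i})^{-1}\int_{I_{j_i}}e^{\mathrm itx}d\mu .$$
The process $Z-2\sum_i\mu(I_{j_i})^{1/2}\operatorname{Re}(\zeta_{j_i}e_i)$ is independent of the $\zeta_{j_i}$. Let the $\zeta_i^*$ be independent of each other and of $Z$, each with the law of $\zeta_{j_i}$ given $F_{j_i}$. The conditional law of $Z$ is then the law of
$$Z^*=Z+2\sum_iM_i^{1/2}\operatorname{Re}(\beta_ie_i),\qquad \beta_i=(\zeta_i^*-\zeta_{j_i})/R_{j_i}^{1/2}, \tag{17}$$
and $|\beta_i|^2\to A$ in probability.

We have $|e_i(t)|\ge\cos(\pi t/n)\ge1/2$ for $1\le t\le n/3$. Hence $1/13\le\|e_i\|_n^2\le1$ for large $n$. The bound $|n^{-1}\sum_{t=1}^ne^{\mathrm itx}|\le\pi/(n|x|)$ and separation give $\langle e_i,e_{i'}\rangle_n\to0$ for $i\ne i'$.

*Step 2: test variables.* Fix a nonzero smooth $\varphi\ge0$ supported in $(0,1)$, and set
$$\psi(x)=\frac{\sum_s\varphi(s/m)e^{\mathrm isx}}{\sum_s\varphi(s/m)},\qquad a_i(x)=M_i^{-1/2}\psi(x-y_i),\qquad b_i=\bar a_i .$$
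Then $a_i$ lies in the range of $P_X$ and $b_i$ in that of $P_Y$. Also $\psi(0)=1$, $|\psi'|\le m$ and $|\psi(x)|^2\le C(1+m|x|)^{-D-2}$. By (6),
$$|a_i(x)|^2\mu_m(y)\le C(1+m|x-y_i|)^{-2}\qquad\text{if }|x-y|\le\pi/m . \tag{18}$$

Summing (18) over the arcs $J_1,\dots,J_m$ shows that $\|a_i\|^2\le C$, and that the region $|x-y_i|\ge d/(2m)$ contributes $o(1)$ to this integral. The Gram matrices $K_{aa}$ of the $a_i$ and $K_{bb}$ of the $b_i$ are therefore asymptotically diagonal. Their norms are eventually at most a constant $C_1$ that depends only on the doubling constant. Moreover, (18) gives $\lambda(a_i)=\lambda(b_i)\le C/\min_jR_j\to0$.

Let $f$ be $a_i$ or $b_i$. On $I_{j_i}$ we have $|M_i^{1/2}f-1|\le\pi/d$. On each of the other arcs $\pm I_{j_{i'}}$, (18) gives $M_{i'}^{1/2}|f|\le C/d$. Filtering (17) by $f$ thus yields, uniformly in $t$,
$$Z_f^*(t)=Z_f(t)+\beta_ie_i(t)+o_P(1).$$
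If $g$ is $a_{i'}$ or $b_{i'}$, Proposition A4 and polarization now give
$$\langle Z_f^*,Z_g^*\rangle_n=\langle f,g\rangle+\sigma_i\delta_{ii'}+o_P(1),\qquad \sigma_i=A\|e_i\|_n^2\ge A/13 . \tag{19}$$

*Step 3: singular values.* The matrix $K_{ab}=(\langle a_i,b_{i'}\rangle)$ factors through $T$, so
$$s_l(K_{ab})\le\rho_l\|K_{aa}\|^{1/2}\|K_{bb}\|^{1/2}\le C_1\rho_l . \tag{20}$$
Divide $a_i$ and $b_i$ by $\sigma_i^{1/2}$, and put $\eta=13C_1/A$. By (19), the two sample Gram matrices of the rescaled vectors have norms at most $1+\eta+o_P(1)$. Their sample cross matrix is $I+K'+o_P(1)$, where $s_l(K')\le\eta\rho_l$. Weyl's inequality gives
$$1=s_q(I)\le s_k(I+K')+s_l(K').$$
The sample analogue of the first inequality in (20) therefore yields
$$\hat\rho_k\ge\frac{1-\eta\rho_l}{1+\eta}-o_P(1).$$
This is the assertion, with $C_0=13C_1$. ∎

**Proof of Theorem 3.** (a) By (14), condition (11) implies $m/n\to0$. Lemma 1 gives $\Delta\to0$ in probability, and (9) applies.

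(b) By monotonicity we may replace $m$ by $\min(m,\lceil n/\sqrt{\log n}\rceil)$. Then $d\to\infty$ and $d=o(\log n)$, so (14) gives $S_n(A)\ge n^{1-o(1)}$ for every $A$. Apply Lemma 2 and let $A\to\infty$.

(c) Only necessity remains. If (11) fails, then $S_n(2A)\ge c$ along a subsequence, for some $A>0$. If $m/n$ does not tend to zero along it, (b) shows inconsistency. Otherwise
$$S_n(A)\ge e^{A\min_jR_j}S_n(2A)\to\infty .$$
Since $\rho_\infty=0$, Lemma 2 gives $\hat\rho_k\ge A/(A+C_0)-o_P(1)$ for every $k$, whereas $\rho_k\to0$. ∎

**Proof of Theorem 4.** *Sufficiency.* Assume (3) and (12). Choose $k_0\ge3$ with $\rho_{k_0}<1$, and put $\kappa=1/\gamma(\rho_{k_0})$. The function $\gamma$ is increasing and locally Lipschitz, so (12) gives $(\log k)^{\gamma(\rho_k)}\le C(\log k)^{\gamma(r_k)}$ for $k\ge k_0$. By (3), there are numbers $\omega=\omega_n\to\infty$ such that
$$d^{1/\gamma(\rho_k)}\ge\omega\log k,\qquad k_0\le k\le n. \tag{21}$$

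Let $Q_k$ be the rational function of Proposition A2. Call $j$ *$k$-exceptional* if $e^{\mathrm ix_j}$ is within $8k/m$ of a zero or pole of $Q_k$. There are at most $2k$ zeros and poles, and hence at most $Ck^2d$ such indices.

For any other $j$, we have $|Q_k'/Q_k|\le m/2$ on the arc of length $2\pi/m$ centered at $x_j$. So $\log|Q_k|$ varies by at most $\pi$ on that arc. Propositions A1 and A2 give
$$R_j\ge c\,d^{1/\gamma(\rho_k)}, \tag{22}$$
with $c$ independent of $k\ge k_0$.

Assign each $j$ to the first $k\in[k_0,n]$ for which it is $k$-exceptional, or to $k=n+1$ if there is none. At most $Ck^2d$ indices are assigned to $k$. If $k>k_0$, they satisfy $R_j\ge c\omega\log(k-1)$ by (21) and (22). All indices satisfy $R_j\ge cd^\kappa$. Averaging these two bounds, we obtain
$$S_n(A)\le Cd\,e^{-cAd^\kappa}\Big\{k_0^2+\sum_{k>k_0}k^2(k-1)^{-cA\omega}\Big\}\to0 .$$
Theorem 3(a) gives consistency.

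*Necessity.* Suppose that (3) fails. Then there are $c_0\in(0,1]$, sample sizes $n_l\to\infty$ and integers $3\le k_l\le n_l$ such that
$$c_0d_l\le(\log k_l)^{\gamma(r_{k_l})}, \tag{23}$$
where $m_l$ and $d_l$ denote the values of $m$ and $d$ at $n_l$. If $d_l$ does not tend to infinity, white noise is a counterexample, by Theorem 3(b). Assume therefore that $d_l\to\infty$, which forces $k_l\to\infty$.

*Step 1: the process.* Fix $\theta_0\in(\arcsin r_1,\pi/2)$. Let $L$ be a large constant, to be chosen at the end, and put
$$\theta_l=\arcsin r_{k_l}+\frac{L}{\log\log k_l},\qquad N_l=\lceil k_l^{1/4}\rceil .$$
By (23), $N_l/m_l\le N_ld_l/k_l\to0$ and $N_ld_l^{1/2}=o(k_l^{1/2})$. After passing to a subsequence, we may assume that:

- the $k_l$ increase, and $\theta_1\le\theta_0$;
- $\sum_{l'\le l}(N_{l'}d_{l'}^{1/2})^{1/2}\le k_l^{1/4}$ for all $l$;
- the interval $(2^{-l},2^{1-l})$ contains $N_l$ disjoint arcs of length $2\pi/m_l$, centered at multiples of $2\pi/n_l$.

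On each of these arcs, with center $y$, define
$$v_l(y-x)=\theta_l\operatorname{sgn}(x)\min(n_l|x|,\;1,\;\pi-m_l|x|),\qquad|x|\le\pi/m_l .$$
Extend $v_l$ to an odd function that vanishes off these arcs and their reflections, and let $v=\sum_lv_l$. The supports do not overlap and the $\theta_l$ decrease, so $\|v\|_\infty\le\theta_0$. The function $p=e^{\tilde v}$ is even and integrable. It is thus the spectral density of a real ergodic Gaussian process, whose doubling constant depends only on $\theta_0$ by (13).

*Step 2: its canonical correlations.* We may take $h=\exp\{(\tilde v-\mathrm iv)/2\}$, so (4) gives $\rho_k=s_k(H_{e^{\mathrm iv}})$. If $w$ is real and $|w|\le\theta<\pi/2$, then
$$\|H_{e^{\mathrm iw}}\|\le\|e^{\mathrm iw}-\cos\theta\|_\infty\le\sin\theta . \tag{24}$$
In particular $\rho_1\le\sin\theta_0$.

Let $\phi_l=e^{\mathrm iv_l}-1$. Then $\int|\phi_l|^2dx\le CN_l/m_l$ and $\int|\phi_l'|^2dx\le CN_ln_l$. By the Cauchy-Schwarz inequality, the Hilbert-Schmidt norm satisfies
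$$\|H_{\phi_l}\|_{HS}^2=\sum_{s<0}|s|\,|\hat\phi_l(s)|^2\le CN_ld_l^{1/2}.$$
Since the supports do not overlap,
$$e^{\mathrm iv}=\sum_{l'\le l}\phi_{l'}+\exp\Big(\mathrm i\sum_{l'>l}v_{l'}\Big).$$
Apply $s_k(H)\le k^{-1/2}\|H\|_{HS}$ to the first term and (24) to the second. For $k_l<k\le k_{l+1}$, this gives
$$\rho_k\le Ck_l^{1/4}k^{-1/2}+\sin\theta_{l+1}\le Ck^{-1/4}+r_k+\frac{L}{\log\log k}.$$
Thus (12) holds.

*Step 3: its sample canonical correlations.* A standard comparison of kernels (Garnett [6], Chapter III) gives
$$\Big|\tilde v((1-\delta)e^{\mathrm iy})-\frac1{2\pi}\int_{\delta<|x|<\pi}v(y-x)\cot(x/2)\,dx\Big|\le C\|v\|_\infty .$$
Let $y=x_j$ be one of the $N_l$ centers, at sample size $n_l$. Then $v(y-x)=\theta_l\operatorname{sgn}(x)$ for $1/n_l\le|x|\le1/m_l$, so
$$\tilde v(z_{n_l})-\tilde v(z_{m_l})=(2\theta_l/\pi)\log d_l+O(1).$$
By (13), $R_j\le Cd_l^{1-2\theta_l/\pi}$. Since $\gamma\ge1$,
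$$\gamma(r_{k_l})\Big(1-\frac{2\theta_l}\pi\Big)\le1-\frac{2L}{\pi\log\log k_l}.$$
Together with (23), this yields $R_j\le C_2e^{-2L/\pi}\log k_l$, where $C_2$ depends only on $\theta_0$ and $c_0$.

Take $A=e^{2L/\pi}/(8C_2)$. Then $S_{n_l}(A)\ge N_lk_l^{-1/8}\to\infty$, and Lemma 2 gives
$$\hat\rho_1\ge\frac{A-C_0}{A+C_0}-o_P(1)$$
along $(n_l)$. Neither $C_0$ nor $C_2$ depends on $L$. For $L$ large, the fraction exceeds $\sin\theta_0\ge\rho_1$, so $\hat\rho_1$ is inconsistent. ∎

**Proof of Corollary 5.** Sufficiency is Theorem 4 with $r_k\equiv0$. Conversely, suppose that $d\le C\log n$ along a subsequence. Then (14) gives $S_n(A)\to\infty$ along it for small $A$. Since $T$ is compact, Theorem 3(c) shows that the estimators are not consistent. ∎

**Proof of Corollary 6.** Suppose first that $\rho_\infty<1$ and $\ell>\gamma(\rho_\infty)$. Choose $k_0$ with $\rho_{k_0}<1$ and $\gamma(\rho_{k_0})<\ell$. By (14), $\min_jR_j\ge(\log n)^{1+\delta}$ for some $\delta>0$ and all large $n$. Hence $\sum_nS_n(A)<\infty$ for every $A>0$. Lemma 1, the Borel-Cantelli lemma and (9) give $\hat\rho_k\to\rho_k$ almost surely.

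If $\rho_\infty=1$, then every $\rho_k$ equals one. By monotonicity in $m$ and the ergodic theorem, $\liminf_n\hat\rho_k\ge\rho_{km_0}$ almost surely for each fixed $m_0$. Letting $m_0\to\infty$ gives $\hat\rho_k\to1$. This proves sufficiency in both (a) and (b).

Now suppose that $\ell\le\gamma(r)$. Choose $3\le n_1<n_2<\cdots$ and $\varepsilon_l\downarrow0$ such that
$$d_l\le(\log n_l)^{\gamma(r)+\varepsilon_l},\qquad \varepsilon_l\log\log n_l\to\infty .$$
With $n_0=0$, define $r_k$ by $\gamma(r_k)=\gamma(r)+2\varepsilon_l$ for $n_{l-1}<k\le n_l$. Then $r_k\downarrow r$ and (3) fails. Theorem 4 provides a process with $\rho_\infty\le r$ for which $\hat\rho_1$ is inconsistent. This proves necessity in (a). Necessity in (b) follows because $\gamma(r)\to\infty$ as $r\uparrow1$. ∎
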